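# On the Rate of Convergence of the Bagged Nearest Neighbor Estimate for Sobolev Functions and Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bagged nearest neighbor regression estimate is known to reach the minimax rate $n^{-2/(d+2)}$ when $d\ge2$, the regression function is Lipschitz and the covariate is bounded. We show that it keeps this rate for every distribution of the covariate as soon as the gradient of the regression function lies in the Lorentz space $L^{d,1}$. On any locally larger rearrangement invariant space, no estimate is uniformly consistent. The rate also holds for gradients in $L^p$, under a tail condition if $p>d$ and an integrability condition on the density if $2\le p<d$. Both conditions are sharp for $d\ge3$. We further determine, up to factors depending only on $d$, the worst-case risk over all designs for each bounded regression function and each resampling size. Resampling may be done with or without replacement, and its size may be chosen by data-splitting.

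*Index Terms* — Bagging, Nearest neighbor estimate, Rates of convergence, Sobolev spaces, Lorentz spaces.

*AMS Classification*: 62G05, 62G08, 62G20.

# 1 Introduction

## 1.1 Bagging

Bagging, introduced by Breiman [5], averages the predictions that one rule makes on many random subsamples of the data. Its effect on the 1-nearest neighbor (1-NN) rule is particularly marked. This rule is not consistent, yet its bagged version is universally consistent when the size of the subsamples tends to infinity more slowly than the sample size (Biau and Devroye [2]). The present paper asks how little must be assumed for this convergence to take place at the optimal rate.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbb EY^2<\infty$. The distribution $\mu$ of $X$ is called the design. We write $r(x)=\mathbb E[Y|X=x]$ and $\sigma^2(x)=\mathbb V[Y|X=x]$. The risk of an estimate $r_n$ is $\mathbb E[r_n(X)-r(X)]^2$, with $X$ independent of the data. The closed Euclidean ball is denoted by $\mathcal B(x,\varepsilon)$, Lebesgue measure by $\lambda$, and the norm of $L^p(\mathbb R^d,\lambda)$ by $\|\cdot\|_p$.

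## 1.2 Bagging and nearest neighbors

Fix $k=k_n\in\{1,\dots,n\}$ and draw $k$ indices uniformly from $\{1,\dots,n\}$, with or without replacement. Let $I$ be the set of indices obtained and $N=\mathrm{Card}(I)$. Let $X_I(x)$ be the point of $(X_i)_{i\in I}$ nearest to $x$, ties going to the smallest index, and let $Y_I(x)$ be its response. Writing $\mathbb E^\star$ for the expectation over $I$, the bagged 1-NN estimate is

$$r_n^\star(x)=\mathbb E^\star[Y_I(x)]=\sum_{i=1}^nV_i\,Y_{(i)}(x).$$

Here $(X_{(i)}(x),Y_{(i)}(x))$ is the $i$-th observation in order of distance to $x$, and $V_i=\mathbb P(\min I=i)$ (see [2] and Steele [24]). All our statements hold for both resampling schemes.

Let $\mathcal F$ be the class of distributions for which $X$ lies in a ball of radius $\rho$, $r$ is $C$-Lipschitz and $\sigma^2(x)\le\sigma^2$. Our starting point is the main result of Biau, Cérou and Guyader [1].

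**Theorem 1.1** *For a suitable sequence $(k_n)$, the risk of $r_n^\star$ over $\mathcal F$ is at most of order $n^{-1/2}$ if $d=1$, $(\ln n/n)^{1/2}$ if $d=2$, and $((\rho C)^d\sigma^2/n)^{2/(d+2)}$ if $d\ge3$.*

Several extensions are available for nearest neighbor rules. The logarithm for $d=2$ is removed by the distance bounds of Liitiäinen, Lendasse and Corona [20]; see also Biau and Devroye [3]. For $d\ge3$, Kohler, Krzyżak and Walk [18] replace the boundedness of $X$ by a moment of order greater than $2d/(d-2)$. Kpotufe [19] and Zhao and Lai [28] let the number of neighbors vary with the query point. Samworth [23] and Demirkaya et al. [8] obtain faster rates when both $r$ and the density of $X$ are smooth. These results rest on pointwise smoothness conditions, at least of Hölder type. Chaudhuri and Dasgupta [7] and Döring, Györfi and Walk [9] allow general designs, but their smoothness conditions involve $\mu$ itself. Györfi, Pestov, Walk and Weiss [15] give a recent treatment in metric spaces.

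Sobolev classes have been studied for other estimates. Green, Balakrishnan and Tibshirani [13] bound the in-sample error of graph Laplacian methods, for densities bounded away from zero and infinity on a regular domain. Talwai and Simchi-Levi [26] assume that the design is doubling and satisfies a Poincaré inequality. In approximation theory, Birman and Solomyak [4] showed that Sobolev functions on a cube are well approximated on partitions fitted to a given measure. Our results show that nearest neighbors achieve such a fit by themselves, on the whole of $\mathbb R^d$ and without knowledge of the measure.

We begin with a general theorem, which gives the worst-case risk of $r_n^\star$ over all designs for every bounded function $r$ (subsection 2.1). Our main result (subsection 2.2) states that, for $d\ge2$, the rate $n^{-2/(d+2)}$ is attained in each of the following situations, where $q=(1-2/d)/(1-2/p)$.

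| Gradient of $r$ | Condition on the design |
|---|---|
| in $L^{d,1}$ | none |
| in $L^p$, $d<p\le\infty$ | $\int_0^\infty t^{d(1-q)-1}\,\mathbb P(\lVert X\rVert>t)^q\,dt<\infty$ |
| in $L^p$, $2\le p<d$ | a density in $L^q$ |

Each of the first two lines contains Theorem 1.1 for $d\ge2$, without the logarithm. The second also contains the moment condition of [18]. The third admits discontinuous and unbounded regression functions, and requires no lower bound on the density and no regularity of the support. Subsection 2.3 shows that the rate and the conditions are sharp. Subsection 2.4 treats the data-driven choice of $k$. For $d\ge3$ and bounded $Y$, this choice has risk $\mathrm o(n^{-2/(d+2)})$ at each fixed distribution of the first line. The longer proofs are collected in section 3.

# 2 Rates of convergence

## 2.1 Arbitrary regression functions

Let $S\subset\mathbb R^d$ be a nonempty Borel set and $r:S\to\mathbb R$ a Borel function. A *packing* is a finite family of pairwise disjoint closed balls with positive radii and centers in $S$. For such a ball $B$ with center $x$, put

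$$\mathrm{osc}(r,B)=\sup\{|r(y)-r(x)|:y\in B\cap S\}.$$

**Definition 2.1** *For $k\ge1$ and $v\ge2$, let*

$$\omega_k^2(r)=\frac1k\,\sup_{\mathrm{Card}(\mathcal P)\le k}\ \sum_{B\in\mathcal P}\mathrm{osc}(r,B)^2,\qquad [r]_v^v=\sup_{\mathcal P}\sum_{B\in\mathcal P}\mathrm{osc}(r,B)^v,$$

*where $\mathcal P$ ranges over packings.*

For $v=d$, the second quantity is equivalent to the $d$-variation of Malý [21]. The sequence $k\omega_k^2(r)$ is nondecreasing. Discarding a ball of smallest oscillation shows that $\omega_k(r)$ is nonincreasing.

Let $R_{n,k}(r)$ be the supremum of the risk of $r_n^\star$ over all distributions with $X\in S$ almost surely, regression function $r$, and $\sigma^2(x)\le\sigma^2$.

**Theorem 2.1** *For every $d\ge1$, every bounded Borel function $r$ on $S$ and all $1\le k\le n$,*

$$\frac{\sigma^2k}{6n}+\frac{\omega_k^2(r)}{1152}\ \le\ R_{n,k}(r)\ \le\ \frac{\sigma^2k}{n}+2\cdot5^d\,\omega_k^2(r).$$

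**Proof of Theorem 2.1** Put $\tilde r_n(x)=\mathbb E^\star[r(X_I(x))]$. As in [1], conditioning on the covariates gives

$$\mathbb E[r_n^\star(X)-r(X)]^2=\sum_{i=1}^nV_i^2\,\mathbb E\,\sigma^2(X_{(i)}(X))+\mathbb E[\tilde r_n(X)-r(X)]^2.\tag{2.1}$$

Write $[m]=\{1,\dots,m\}$ and

$$\delta_m=\mathbb E\big[r(X_{[m]}(X))-r(X)\big]^2.$$

Since $I$ is independent of the data, Jensen's inequality yields

$$\mathbb E[\tilde r_n(X)-r(X)]^2\le\sum_{i=1}^nV_i\,\mathbb E[r(X_{(i)}(X))-r(X)]^2=\mathbb E\,\delta_N.\tag{2.2}$$

We use three propositions. The first collects what is needed about the resampling.

**Proposition 2.1** *One has $k/(6n)\le\sum_iV_i^2\le k/n$ and $\mathbb E[1/N]\le2/k$.*

The second bounds the increments of $r$ between neighbors without passing through their distances.

**Proposition 2.2** *For every design on $S$, every $m\ge1$ and every $v\ge2$,*

$$\delta_m\le5^d\omega_m^2(r)\qquad\text{and}\qquad\mathbb E\big|r(X_{[m]}(X))-r(X)\big|^v\le\frac{5^d[r]_v^v}{m}.$$

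The third shows that averaging cannot cancel these increments for all designs at once.

**Proposition 2.3** *The supremum of $\mathbb E[\tilde r_n(X)-r(X)]^2$ over finitely supported designs on $S$ is at least $\omega_k^2(r)/1152$.*

As $N\le k$, we have $\mathbb E\delta_N\le5^dk\,\omega_k^2(r)\,\mathbb E[1/N]\le2\cdot5^d\omega_k^2(r)$, and the upper bound follows from (2.1) and (2.2). For the lower bound, take independent Gaussian noise of variance $\sigma^2$ in (2.1), and apply Propositions 2.1 and 2.3. ■

The theorem identifies the functions for which a given rate holds uniformly in the design.

**Corollary 2.1** *Let $r$ be bounded, $\sigma>0$ and $v\ge2$. There is a sequence $(k_n)$ with $R_{n,k_n}(r)=\mathrm O(n^{-2/(v+2)})$ if and only if $\omega_k(r)=\mathrm O(k^{-1/v})$.*

**Proof of Corollary 2.1** For sufficiency, take $k_n=\lceil n^{v/(v+2)}\rceil$. Conversely, the lower bound forces $k_n\le Kn^{v/(v+2)}$ for some $K$, and $\omega_{k_n}^2(r)=\mathrm O(n^{-2/(v+2)})$. Given a large $k$, take $n=\lfloor(k/K)^{(v+2)/v}\rfloor$. Then $k_n\le k$, so $\omega_k^2(r)\le\omega_{k_n}^2(r)=\mathrm O(k^{-2/v})$. ■

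Since $\omega_k^2(r)\ge\omega_1^2(r)/k$, no nonconstant function has a worst-case rate faster than $n^{-1/2}$. The rate of Theorem 1.1 for $d=1$ therefore cannot be improved. It holds precisely when $[r]_2<\infty$.

## 2.2 Sobolev regression functions

From now on, $d\ge2$, $S=\mathbb R^d$, and $r$ is weakly differentiable. The letter $c$ denotes positive constants that depend only on $d$ and on the exponents $p$ and $u$ below. Their value may change at each occurrence. The Lorentz norm of a function $h$ is

$$\|h\|_{d,1}=\int_0^\infty\lambda(|h|>t)^{1/d}\,dt.$$

On a bounded set, $L^{d,1}$ contains $L^p$ for every $p>d$ and is contained in $L^d$. For $p\in[2,\infty]$ with $p\neq d$, put

$$q=\frac{1-2/d}{1-2/p}.$$

Thus $q\in[0,1)$ if $p>d$, and $q\in(1,\infty]$ if $p<d$. For $p>d$, we set $a=d(1-q)\in(0,2]$ and measure the spread of the design by

$$\rho_p=\inf_{z\in\mathbb R^d}\left(\int_0^\infty a\,t^{a-1}\,\mathbb P(\|X-z\|>t)^q\,dt\right)^{1/a},$$

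with the convention $0^0=0$. If $X$ lies in a ball of radius $\rho$, then $\rho_p\le\rho$.

**Definition 2.2** *For $p\in[2,\infty]$, the class $\mathcal F_p(A,\sigma^2)$ consists of the distributions with $\sigma^2(x)\le\sigma^2$ that satisfy the following condition, every factor in it being finite.*

*(i) If $p=d$: $r$ is continuous and $\|\nabla r\|_{d,1}\le A$.*

*(ii) If $p>d$: $r$ is continuous and $\|\nabla r\|_p\,\rho_p^{1-d/p}\le A$.*

*(iii) If $p<d$: $X$ has a density $g$ and $\|\nabla r\|_p\,\|g\|_q^{1/2-1/d}\le A$.*

The first two cases are covered by the next proposition. The bound on $[r]_d$ goes back to Kauhanen, Koskela and Malý [17], and the role of $L^{d,1}$ as the limiting space for continuity goes back to Stein [25].

**Proposition 2.4** *Let $r$ be continuous and $m\ge1$.*

*(i) One has $[r]_d\le c\|\nabla r\|_{d,1}$. Consequently, for every design,*

$$\delta_m^{d/2}\le\mathbb E\big|r(X_{[m]}(X))-r(X)\big|^d\le\frac{c\,\|\nabla r\|_{d,1}^d}{m}.$$

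*(ii) If $p>d$ and $\|\nabla r\|_p$ and $\rho_p$ are finite, then $\delta_m\le c\,\|\nabla r\|_p^2\,\rho_p^{2-2d/p}\,m^{-2/d}$.*

For $p<d$, the oscillation of $r$ may be infinite on every ball, and a different argument is needed. Let $Mf(z)=\sup_{\varepsilon>0}\varepsilon^{-d}\int_{\mathcal B(z,\varepsilon)}|f|\,d\lambda$ be the Hardy–Littlewood maximal function. The operator $M$ is bounded on $L^s$ for $1<s\le\infty$.

**Proposition 2.5** *Let $d\ge3$ and $u>1$. Suppose that $X$ has a density $g$ and that $G=(M(g^u))^{1/u}$ is finite almost everywhere. Then, for every $m\ge1$,*

$$\delta_m\le c\,m^{-2/d}\int\|\nabla r\|^2\,G^{1-2/d}\,d\lambda.$$

We can now state the main result.

**Theorem 2.2** *Let $d\ge2$ and $2\le p\le\infty$. There is a constant $\Lambda$, depending only on $d$ and $p$, such that for every distribution in $\mathcal F_p(A,\sigma^2)$ and all $1\le k\le n$,*

$$\mathbb E[r_n^\star(X)-r(X)]^2\le\frac{\sigma^2k}{n}+\Lambda A^2k^{-2/d}.$$

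**Proof of Theorem 2.2** In all three cases, $\delta_m\le cA^2m^{-2/d}$. For $p\ge d$, this is Proposition 2.4. For $p<d$, apply Proposition 2.5 with $u=\min(2,(1+q)/2)<q$. Hölder's inequality bounds the integral by $\|\nabla r\|_p^2\|G\|_q^{1-2/d}$, and $\|G\|_q\le c\|g\|_q$ because $M$ is bounded on $L^{q/u}$.

By Jensen's inequality and Proposition 2.1, $\mathbb EN^{-2/d}\le(2/k)^{2/d}$. It remains to use (2.1), (2.2) and $\sum_iV_i^2\le k/n$. ■

**Corollary 2.2** *Let $A,\sigma>0$ and $n\ge\max(\sigma^2/A^2,(A/\sigma)^d)$. With $k_n=\lceil(nA^2/\sigma^2)^{d/(d+2)}\rceil$,*

$$\sup_{\mathcal F_p(A,\sigma^2)}\mathbb E[r_n^\star(X)-r(X)]^2\le(2+\Lambda)\left(\frac{A^d\sigma^2}{n}\right)^{\frac2{d+2}}.$$

We add four comments.

1. Clearly $\mathcal F\subset\mathcal F_\infty(\rho C,\sigma^2)$. Also $\mathcal F\subset\mathcal F_d(c\rho C,\sigma^2)$. Indeed, if $X\in\mathcal B(z,\rho)$, we may replace $r$ by $r(z)+\chi\,(r-r(z))$, where $\chi$ is $1/\rho$-Lipschitz, equal to 1 on $\mathcal B(z,\rho)$ and to 0 outside $\mathcal B(z,2\rho)$.

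2. The gain can be polynomial in $n$. For $0<\alpha<1$, the function $r(x)=\|x\|^\alpha e^{-\|x\|}$ is only $\alpha$-Hölder. Bounds based on neighbor distances give $n^{-2\alpha/(d+2\alpha)}$ under a moment condition. Case (i) gives $n^{-2/(d+2)}$ for every design.

3. For $p=\infty$ and $d\ge3$, the tail condition reads $\int_0^\infty t\,\mathbb P(\|X\|>t)^{1-2/d}dt<\infty$, which is strictly weaker than the moment condition of [18]. For $p=2$ and $d\ge3$, a square integrable gradient and a bounded density suffice.

4. The upper bounds carry over to the ordinary $\ell$-NN estimate, up to a factor $2e$. Take $k=\lfloor n/\ell\rfloor$ and resample with replacement. For $i\le\ell$, the mean value theorem gives $V_i\ge(k/n)(1-\ell/n)^{k-1}\ge1/(2e\ell)$. By (2.2), the bias term of the $\ell$-NN estimate is at most $2e\,\mathbb E\delta_N$. Its variance term is at most $\sigma^2/\ell\le2\sigma^2k/n$.

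## 2.3 Optimality

A norm $\|\cdot\|_{\mathcal E}$ on functions on $\mathbb R^d$ is called rearrangement invariant if $\|f\|_{\mathcal E}\le\|h\|_{\mathcal E}$ whenever $\lambda(|f|>t)\le\lambda(|h|>t)$ for all $t>0$. In the next theorem, $Y-r(X)$ is independent of $X$ and Gaussian with variance $\sigma^2>0$. The infima run over all estimates.

**Theorem 2.3** *Let $d\ge2$, $2\le p\le\infty$ and $A>0$.*

*(i) For $n\ge\sigma^2/A^2$,*

$$\inf_{r_n}\sup_{\mathcal F_p(A,\sigma^2)}\mathbb E[r_n(X)-r(X)]^2\ge c\left(\frac{A^d\sigma^2}{n}\right)^{\frac2{d+2}}.$$

*(ii) Let $\|\cdot\|_{\mathcal E}$ be rearrangement invariant, and suppose that some real function $h$ with bounded support has $\|h\|_{\mathcal E}<\infty$ and $\|h\|_{d,1}=\infty$. Then, for every $n$,*

$$\inf_{r_n}\sup\ \mathbb E[r_n(X)-r(X)]^2\ge\frac1{15},$$

*where the supremum is over all densities on the unit ball and all Lipschitz functions $r$ with $|r|\le1$ and $\|\nabla r\|_{\mathcal E}\le A$.*

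*(iii) Let $d\ge3$ and $p\ne d$. Suppose that $X$ has a density $g\notin L^q$. Then, for every sequence $(k_n)$,*

$$n^{\frac2{d+2}}\sup\ \mathbb E[r_n^\star(X)-r(X)]^2\longrightarrow\infty,$$

*where the supremum is over smooth compactly supported $r$ with $\|\nabla r\|_p\le1$.*

By (i), Corollary 2.2 has the minimax dependence on $n$, $A$ and $\sigma$. Statement (ii) applies to $L^d$, with $h(x)=1/(\|x\|\ln(1/\|x\|))$ near the origin. Thus the bagged 1-NN estimate is minimax for gradients in $L^{d,1}$, whereas no method is uniformly consistent for gradients in $L^d$.

Statement (iii) concerns the bagged estimate only. For $p<d$, it shows that a given density yields the rate $n^{-2/(d+2)}$ over the Sobolev ball *if and only if* it belongs to $L^q$.

For $p>d\ge3$, it shows that no weaker bound on the tails would do. Let $T(t)=\mathbb P(\|X\|>t)$ satisfy $\int_0^\infty t^{a-1}T(t)^qdt=\infty$, and put $\pi_j=T(2^j)-T(2^{j+1})$ for $j\ge0$. Since $T(2^j)^q\le\sum_{i\ge j}\pi_i^q$, the series $\sum_j2^{ja}\pi_j^q$ diverges. Spread the mass $\pi_j$ uniformly on $\{2^{j-1}<\|x\|\le2^j\}$, and the remaining mass uniformly on $\mathcal B(0,1/2)$. The resulting density has tails at most $T(t)$ for $t\ge1$, and it is not in $L^q$.

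## 2.4 Adaptation

The resampling size of Corollary 2.2 involves the unknown ratio $A/\sigma$. Following [1], compute the estimates $r^\star_{k,\lfloor n/2\rfloor}$, $1\le k\le\lfloor n/2\rfloor$, from the first $\lfloor n/2\rfloor$ observations. Let $\hat r_n$ be the one with the smallest sum of squared errors on the remaining observations. If $|Y|\le L$ and $n\ge2$, Theorem 7.1 of Györfi, Kohler, Krzyżak and Walk [14] gives

$$\mathbb E[\hat r_n(X)-r(X)]^2\le2\min_k\mathbb E\big[r^\star_{k,\lfloor n/2\rfloor}(X)-r(X)\big]^2+\Xi L^2\,\frac{\ln n}{n},\tag{2.3}$$

where $\Xi$ is a universal constant. This choice also benefits from the fact that the bias at a fixed distribution is of smaller order than in the worst case.

**Proposition 2.6** *Let $d\ge3$ and fix a distribution in $\mathcal F_d(A,\sigma^2)$. If $k_n\to\infty$ and $k_n/n\to0$, then $\mathbb E[\tilde r_n(X)-r(X)]^2=\mathrm o(k_n^{-2/d})$.*

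**Theorem 2.4** *Suppose that $|Y|\le L$ almost surely, and let $A,\sigma>0$.*

*(i) For $d\ge2$ and $2\le p\le\infty$, uniformly over such distributions in $\mathcal F_p(A,\sigma^2)$,*

$$\mathbb E[\hat r_n(X)-r(X)]^2\le(c+\mathrm o(1))\left(\frac{A^d\sigma^2}{n}\right)^{\frac2{d+2}}.$$

*(ii) For $d\ge3$ and each such distribution in $\mathcal F_d(A,\sigma^2)$, in particular in $\mathcal F$,*

$$\mathbb E[\hat r_n(X)-r(X)]^2=\mathrm o\big(n^{-\frac2{d+2}}\big).$$

**Proof of Theorem 2.4** Statement (i) follows from (2.3) and Corollary 2.2. For (ii), take $k=\lceil\varepsilon n^{d/(d+2)}\rceil$ in (2.3). By (2.1) and Propositions 2.1 and 2.6, the risk is at most $(4\varepsilon\sigma^2+\mathrm o(1))\,n^{-2/(d+2)}$, and $\varepsilon>0$ is arbitrary. ■

Statement (ii) is not uniform in the distribution. It is an instance, for arbitrary designs, of the superefficiency studied by Brown, Low and Zhao [6].

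# 3 Proofs

## 3.1 Proof of Proposition 2.1

We have $V_i\le\mathbb P(i\in I)\le k/n$ and $\sum_iV_i=1$, so $\sum_iV_i^2\le k/n$. Let $\ell=\lceil n/k\rceil\le2n/k$. Under either scheme, $\mathbb P(\min I>\ell)\le(1-\ell/n)^k\le e^{-1}$. The Cauchy–Schwarz inequality then gives

$$\sum_{i=1}^nV_i^2\ge\frac{(1-e^{-1})^2}{\ell}\ge\frac k{6n}.$$

Without replacement, $N=k$. With replacement, the first draw is uniform on $I$ conditionally on $I$. Hence $\mathbb E[1/N]$ is the probability that the first draw equals $\max I$, namely

$$\frac1n\sum_{j=1}^n\left(\frac jn\right)^{k-1}\le\frac1k+\frac1n\le\frac2k.$$

## 3.2 Proof of Proposition 2.2

Let $Z_0,\dots,Z_m$ be independent with distribution $\mu$. Let $Z_i'$ be the nearest neighbor of $Z_i$ among the $m$ other points, ties going to the smallest index. Put $D_i=\|Z_i'-Z_i\|$ and $B_i=\mathcal B(Z_i,D_i)$. Each pair $(Z_i,Z_i')$ is distributed as $(X,X_{[m]}(X))$, and indices with $D_i=0$ give a zero increment. Therefore

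$$(m+1)\,\mathbb E\big|r(X_{[m]}(X))-r(X)\big|^v=\mathbb E\sum_{i:D_i>0}|r(Z_i')-r(Z_i)|^v.\tag{3.1}$$

Each increment is at most $\mathrm{osc}(r,B_i)$. Since $\|Z_i-Z_j\|\ge\max(D_i,D_j)$ for $i\ne j$, Lemma 3.1 splits the balls with $D_i>0$ into at most $5^d$ packings. The sum in (3.1) is thus at most $5^d[r]_v^v$.

None of these packings has $m+1$ members, because $B_0$ contains one of the other points. So for $v=2$ the sum is also at most $5^dm\,\omega_m^2(r)$.

## 3.3 Proof of Proposition 2.3

Take a packing $B_1,\dots,B_\ell$ with $1\le\ell\le k$ and centers $x_j$, and take points $y_j\in B_j\cap S$. For $z\in\prod_j\{x_j,y_j\}$, define a design $\mu_z$ through labels. An observation receives the label $(j,0)$ with probability $1/(2k)$, and is then placed at $x_j$. It receives the label $(j,1)$ with probability $1/\ell-1/(2k)\ge1/(2k)$, and is then placed at $z_j$. We use the same labels and the same set $I$ for all $z$.

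Let $b_j(z)=\mathbb E\,r(X_I(x_j))-r(x_j)$ under $\mu_z$. Fix $j$ and the other coordinates of $z$, and move $z_j$ from $x_j$ to $y_j$. There are three cases.

- If the subsample contains the label $(j,0)$, then $X_I(x_j)=x_j$ before and after the move.
- If it contains neither $(j,0)$ nor $(j,1)$, it is unchanged.
- Otherwise $X_I(x_j)=z_j$, because the points with other labels lie outside $B_j$.

Hence $b_j$ changes by $\pi\,(r(y_j)-r(x_j))$, where $\pi$ is the probability of the third case. Since $N\le k$ and $\mathbb EN\ge1/\mathbb E[1/N]\ge k/2$,

$$\pi\ge\mathbb E\left[\Big(1-\frac1{2k}\Big)^N\Big(1-e^{-N/(2k)}\Big)\right]\ge\frac12\cdot\frac{\mathbb EN}{3k}\ge\frac1{12}.$$

The mean of the two values of $b_j^2$ is therefore at least $(r(y_j)-r(x_j))^2/576$.

By Jensen's inequality, $\mathbb E[\tilde r_n(X)-r(X)]^2\ge\sum_jb_j(z)^2/(2k)$ under $\mu_z$. Averaging over $z$, we find a design for which this is at least

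$$\frac1{1152\,k}\sum_{j=1}^\ell(r(y_j)-r(x_j))^2.$$

Take the supremum over the points $y_j$ and over the packing.

## 3.4 Proof of Proposition 2.4

Put $h=\|\nabla r\|$, and let $r_B$ be the Lebesgue mean of $r$ on a ball $B$. By Lemma 7.16 of Gilbarg and Trudinger [12], every weakly differentiable $r$ satisfies

$$|r(y)-r_B|\le c\int_Bh(z)\,\|y-z\|^{1-d}\,dz\qquad\text{for almost every }y\in B.\tag{3.2}$$

(i) Among sets $U$ of given volume, $\int_U\|y-z\|^{1-d}dz$ is largest for a ball centered at $y$. It is thus at most $c\lambda(U)^{1/d}$. Write $h=\int_0^\infty\mathbf 1_{[h>t]}dt$ in (3.2). Since $r$ is continuous, we obtain

$$\mathrm{osc}(r,B)\le c\int_0^\infty\lambda(B\cap\{h>t\})^{1/d}\,dt.$$

For a packing $\mathcal P$, Minkowski's integral inequality gives

$$\Big(\sum_{B\in\mathcal P}\mathrm{osc}(r,B)^d\Big)^{1/d}\le c\int_0^\infty\Big(\sum_{B\in\mathcal P}\lambda(B\cap\{h>t\})\Big)^{1/d}dt\le c\,\|h\|_{d,1}.$$

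The rest of (i) follows from Jensen's inequality and Proposition 2.2.

(ii) Hölder's inequality in (3.2) gives $\mathrm{osc}(r,B)\le c\,\varepsilon^{1-d/p}\|h\mathbf 1_B\|_p$ for a ball $B$ of radius $\varepsilon$. In the notation of subsection 3.2, each point of $\mathbb R^d$ lies in at most $5^d$ of the balls $B_i$ with $D_i>0$. Moreover $a(1-2/p)=2-2d/p$. Applying Hölder's and Jensen's inequalities in (3.1), we get

$$(m+1)\,\delta_m\le c\,\|h\|_p^2\,\Big(\mathbb E\sum_{i=0}^mD_i^a\Big)^{1-2/p}.\tag{3.3}$$

We bound the sum by splitting it over dyadic shells, as do Penrose and Yukich [22]. Take any point as the origin. Let $Z_{i_0}$ be a point of smallest norm, and put $\nu_j=\mathrm{Card}\{i:\|Z_i\|>2^j\}$ for $j\in\mathbb Z$.

For $i\ne i_0$, we have $D_i\le2\|Z_i\|$. Consider those $i\neq i_0$ with $2^j<\|Z_i\|\le2^{j+1}$. The open balls with centers $Z_i$ and radii $D_i/2$ are disjoint and lie in $\mathcal B(0,2^{j+2})$. Hence the sum of $D_i^d$ over these indices is at most $2^{(j+3)d}$. As $q=1-a/d$, Hölder's inequality bounds the sum of $D_i^a$ over the same indices by $2^{(j+3)a}\nu_j^q$.

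The remaining index satisfies $D_{i_0}\le2\max_i\|Z_i\|$. If this maximum lies in $(2^j,2^{j+1}]$, then $D_{i_0}^a\le2^{(j+2)a}\nu_j^q$.

Finally, $\mathbb E\nu_j^q\le(\mathbb E\nu_j)^q$, also for $q=0$ by our convention. Therefore

$$\mathbb E\sum_{i=0}^mD_i^a\le c\,(m+1)^q\sum_{j\in\mathbb Z}2^{ja}\,\mathbb P(\|X\|>2^j)^q\le c\,(m+1)^q\int_0^\infty a\,t^{a-1}\,\mathbb P(\|X\|>t)^q\,dt.$$

Take the infimum over the origin, insert the result in (3.3), and use $q(1-2/p)=1-2/d$.

## 3.5 Proof of Proposition 2.5

Put $h=\|\nabla r\|$ and $W=\int h^2G^{1-2/d}d\lambda$. Let $F(x,y)=\mu(\mathcal B(x,\|y-x\|))$. Since $\mu$ has a density, $F$ is continuous and ties have probability zero. We use the following form of Stone's lemma ([14], Lemma 6.2): for every $z\in\mathbb R^d$ and $t>0$,

$$\mu\{x:F(x,z)\le t\}\le c\,t.\tag{3.4}$$

The distribution of $X_{[m]}(x)$ has density $m(1-F(x,y))^{m-1}$ with respect to $\mu(dy)$, and

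$$m(1-F)^{m-1}\le e\,m\,e^{-mF}=e\,m^2\int_F^\infty e^{-mt}dt.$$

Consequently,

$$\delta_m\le e\,m^2\int_0^\infty e^{-mt}J(t)\,dt,\qquad J(t)=\iint_{F(x,y)\le t}(r(x)-r(y))^2\,\mu(dy)\,\mu(dx).$$

It suffices to prove that $J(t)\le c\,t^{1+2/d}W$ for every $t>0$.

Fix $t,R>0$, and let $B_x=\{y:F(x,y)\le t,\ \|y-x\|\le R\}$. This is a closed ball with center $x$, positive radius and $\mu(B_x)\le t$. Put

$$U_x(y)=\int_{B_x}h(z)\,\|y-z\|^{1-d}\,dz.$$

Inequality (3.2) also holds at the center $x$ of a ball $\mathcal B(x,\varepsilon)$ whenever $x$ is a Lebesgue point of $r$. Indeed, by the Poincaré inequality, the means of $r$ on $\mathcal B(x,2^{-j}\varepsilon)$ and $\mathcal B(x,2^{-j-1}\varepsilon)$ differ by at most $c(2^{-j}\varepsilon)^{1-d}\int_{\mathcal B(x,2^{-j}\varepsilon)}h\,d\lambda$, and one sums over $j\ge0$.

Thus $|r(x)-r(y)|\le c\,(U_x(x)+U_x(y))$ for almost every $x$ and almost every $y\in B_x$. It follows that

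$$\int\!\!\int_{B_x}(r(x)-r(y))^2\mu(dy)\mu(dx)\le c\,t\int U_x(x)^2\mu(dx)+c\int\!\!\int_{B_x}U_x(y)^2\mu(dy)\mu(dx).\tag{3.5}$$

For the first term, apply Lemma 3.2 to $H=\{(x,z):z\in B_x\}$. By (3.4), its sections have mass at most $ct$. So $\int U_x(x)^2\mu(dx)\le c\,t^{2/d}W$.

For the second term, fix $x$ and apply Lemma 3.2 to $H=B_x\times B_x$ and the function $h\mathbf 1_{B_x}$. This gives

$$\int_{B_x}U_x(y)^2\mu(dy)\le c\,t^{2/d}\int_{B_x}h^2G^{1-2/d}d\lambda.$$

By Tonelli's theorem and (3.4) again, the integral of the right-hand side with respect to $\mu(dx)$ is at most $c\,t^{1+2/d}W$.

Both terms of (3.5) are therefore at most $c\,t^{1+2/d}W$. Letting $R\to\infty$ completes the proof.

## 3.6 Proof of Theorem 2.3

(i) Let $m=\lceil(nA^2/\sigma^2)^{d/(d+2)}\rceil$. The unit ball contains $m$ disjoint balls $\mathcal B(x_j,2\varepsilon)$ with $\varepsilon=c\,m^{-1/d}$. Let $\mu$ be uniform on the union of the balls $U_j=\mathcal B(x_j,\varepsilon)$. Its density is at most $c$, and $\rho_p\le1$ if $p>d$.

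Let $\varphi_j$ be $1/\varepsilon$-Lipschitz, equal to 1 on $U_j$ and to 0 outside $\mathcal B(x_j,2\varepsilon)$. For $\theta\in\{-1,1\}^m$, put $r_\theta=t\sum_j\theta_j\varphi_j$. The gradient of $r_\theta$ is bounded by $t/\varepsilon$ and vanishes outside the unit ball. So the distribution belongs to $\mathcal F_p(c_1tm^{1/d},\sigma^2)$ for some $c_1=c_1(d,p)\ge1$.

Take $t=Am^{-1/d}/c_1$. Then $nt^2\le m\sigma^2$, and Lemma 3.3 gives the lower bound $t^2/15$. We conclude with $m\le2(nA^2/\sigma^2)^{d/(d+2)}$.

(ii) Let $h^\circ(\|x\|)$ be the symmetric decreasing rearrangement of $|h|$. The function $h^\circ$ is finite on $(0,\infty)$ and has bounded support. Its integral is $c\|h\|_{d,1}=\infty$, so $\int_0^\varepsilon h^\circ(s)\,ds=\infty$ for every $\varepsilon>0$.

Choose $m\ge n/\sigma^2$ disjoint balls $\mathcal B(x_j,\varepsilon)$ in the unit ball. Define

$$\varphi(x)=\min\Big(1,\ \frac{A}{m\|h\|_{\mathcal E}}\int_{\|x\|}^{\varepsilon}h^\circ(s)\,ds\Big)\quad\text{for }\|x\|\le\varepsilon,$$

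and $\varphi=0$ elsewhere. This function equals 1 on some ball $\mathcal B(0,\varepsilon')$, is Lipschitz, and satisfies $\|\nabla\varphi\|_{\mathcal E}\le A/m$. Hence $r_\theta=\sum_j\theta_j\varphi(\cdot-x_j)$ is admissible for every $\theta\in\{-1,1\}^m$. Apply Lemma 3.3 with $t=1$, $U_j=\mathcal B(x_j,\varepsilon')$, and $\mu$ uniform on $\bigcup_jU_j$.

(iii) Suppose that the supremum is $\mathrm O(n^{-2/(d+2)})$ along a subsequence, to which we restrict $n$. By (2.1) and Proposition 2.1, $k_n\le\kappa$, where $\kappa$ is a fixed multiple of $n^{d/(d+2)}$. Define the linear operator $Pf(x)=\mathbb Ef(X_I(x))$, and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The risk is at least $\|r-Pr\|_\mu^2$. By homogeneity, there is a constant $K$ such that

$$\|r-Pr\|_\mu^2\le K\kappa^{-2/d}\,\|\nabla r\|_p^2\tag{3.6}$$

for all smooth compactly supported $r$.

Since $|f(X_I(x))|\le\sum_{i\in I}|f(X_i)|$, we have $|Pf|\le\kappa\int|f|\,d\mu$. If $\varphi$ vanishes outside a set $Q$ with $\mu(Q)\le1/(2\kappa)$, the Cauchy–Schwarz inequality gives $\|\mathbf 1_QP\varphi\|_\mu\le\|\varphi\|_\mu/2$. Hence

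$$\|\varphi-P\varphi\|_\mu\ge\|\varphi\|_\mu/2.\tag{3.7}$$

For $j$ in a finite set of integers, fix a number $w_j>0$ and a compact set $K_j\subset\{2^{j-1}<g\le2^j\}$ of positive volume. In a grid of cubes of side $s_j=(2^{j+2}\kappa)^{-1/d}$, retain the cubes $Q$ that meet $K_j$ and satisfy

$$\int_{Q\setminus K_j}(g+2^j)\,d\lambda\le2^{j-d-1}\lambda(Q).$$

A retained cube has $\mu(Q)\le2^{j+1}s_j^d=1/(2\kappa)$. The concentric cube $Q'$ of half its side satisfies $\lambda(Q'\cap K_j)\ge2^{-d-1}\lambda(Q)$, so $\mu(Q')\ge c\,2^j\lambda(Q)$.

As $\kappa\to\infty$, the union $O_j$ of the cubes meeting $K_j$ lies in arbitrarily small neighborhoods of $K_j$. The sets $O_j$ are thus eventually disjoint, and $\int_{O_j\setminus K_j}(g+2^j)\,d\lambda\to0$. It follows that the total volume of the rejected cubes in $O_j$ tends to 0, and that of the retained ones tends to $\lambda(K_j)$.

For each retained cube, take a smooth $\varphi_Q$ supported in its interior, equal to $w_js_j$ on $Q'$, with gradient bounded by $cw_j$. Let $r=\sum_Q\theta_Q\varphi_Q$, with independent uniform signs $\theta_Q$. For large $\kappa$, we have $\|\nabla r\|_p\le c\|\sum_jw_j\mathbf 1_{K_j}\|_p$, while (3.7) gives

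$$\mathbb E_\theta\|r-Pr\|_\mu^2=\sum_Q\|\varphi_Q-P\varphi_Q\|_\mu^2\ge c\,\kappa^{-2/d}\sum_jw_j^2\,2^{j(1-2/d)}\lambda(K_j).$$

Comparing with (3.6), we obtain

$$\sum_jw_j^2\,2^{j(1-2/d)}\lambda(K_j)\le cK\,\Big\|\sum_jw_j\mathbf 1_{K_j}\Big\|_p^2.$$

If $p=2$, a single index $j$ gives $2^{j(1-2/d)}\le cK$, so $g$ is essentially bounded. If $p>2$, the choice $w_j=2^{jq/p}$ gives $(\sum_j2^{jq}\lambda(K_j))^{1-2/p}\le cK$. By inner regularity of $\lambda$, this implies $\int g^qd\lambda<\infty$. In both cases $g\in L^q$, a contradiction.

## 3.7 Proof of Proposition 2.6

Put $\beta_m=\int[\mathbb E\,r(X_{[m]}(x))-r(x)]^2\mu(dx)$. We first show that

$$\mathbb E[\tilde r_n(X)-r(X)]^2\le\mathbb E\beta_N+\frac kn\,\mathbb E\delta_N.\tag{3.8}$$

For fixed $x$ and $I$, let $r(X_I(x))-r(x)=\sum_{J\subset I}f_{I,J}$ be the orthogonal Hoeffding decomposition in the variables $(X_i)_{i\in I}$. Set $f_{I,J}=0$ if $J\not\subset I$. The components of $\tilde r_n(x)-r(x)$ are then $\mathbb E^\star f_{I,J}$. By the Cauchy–Schwarz inequality,

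$$(\mathbb E^\star f_{I,J})^2\le\mathbb P(J\subset I)\,\mathbb E^\star f_{I,J}^2,$$

and $\mathbb P(J\subset I)\le k/n$ for $J\neq\emptyset$. Taking expectations, summing over $J$ and integrating in $x$ proves (3.8).

The last term of (3.8) is $\mathrm o(k^{-2/d})$, because $k/n\to0$ and $\mathbb E\delta_N\le cA^2k^{-2/d}$. It remains to prove that $\beta_m=\mathrm o(m^{-2/d})$. Indeed, for each $\varepsilon>0$ there is then a $K$ with $\beta_m\le\varepsilon m^{-2/d}+K/m$ for all $m$, whence $\mathbb E\beta_N\le2\varepsilon k^{-2/d}+2K/k$.

For continuous $f$ with $\|\nabla f\|_{d,1}<\infty$, let $T_mf(x)=m^{1/d}(f(X_{[m]}(x))-f(x))$. Proposition 2.4 gives

$$\mathbb E|T_mf(X)|^d\le c\,\|\nabla f\|_{d,1}^d.\tag{3.9}$$

The functions $x\mapsto\mathbb E\,T_mr(x)$ are thus bounded in $L^d(\mu)$. As $d>2$, they tend to 0 in $L^2(\mu)$ provided that

$$\int|\mathbb E\,T_mf(x)|\,\mu(dx)\to0\tag{3.10}$$

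holds for $f=r$.

Suppose first that $f$ is smooth with compact support. Write $\mu=g\lambda+\mu_s$, with $\mu_s$ singular. We use the differentiation theorem for measures.

- For $\mu_s$-almost every $x$, $\varepsilon^{-d}\mu(\mathcal B(x,\varepsilon))\to\infty$ as $\varepsilon\to0$. At such a point, $m^{1/d}(X_{[m]}(x)-x)\to0$ in probability.
- For $g\lambda$-almost every $x$, we have $g(x)>0$ and $|\mu-g(x)\lambda|(\mathcal B(x,\varepsilon))=\mathrm o(\varepsilon^d)$. At such a point, the process $\{m^{1/d}(X_i-x):i\le m\}$ converges in total variation on bounded sets to a Poisson process of constant intensity $g(x)$.

In both cases, $m^{1/d}(X_{[m]}(x)-x)$ has a symmetric limit distribution, and so does $T_mf(x)$. The expectation of $T_mf(x)$ truncated at $\pm K$ therefore tends to 0 for $\mu$-almost every $x$. By (3.9), truncation changes the integral in (3.10) by at most $cK^{1-d}\|\nabla f\|_{d,1}^d$. Dominated convergence, followed by $K\to\infty$, gives (3.10).

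Mollification converges in $L^{d,1}$, so (3.9) extends (3.10) to all continuous compactly supported $f$ with $\|\nabla f\|_{d,1}<\infty$.

Finally, take $f=\chi r$, where $\chi$ is smooth, compactly supported and equal to 1 on $\mathcal B(0,R+1)$. For $\|x\|\le R$, we have $T_mr(x)=T_mf(x)$ unless $\|X_{[m]}(x)-x\|>1$. The probability of this event tends to 0 for every $x$ in the support of $\mu$. Hölder's inequality and (3.9) now give

$$\limsup_{m\to\infty}\int|\mathbb E\,T_mr(x)|\,\mu(dx)\le cA\,\mathbb P(\|X\|>R)^{1-1/d}.$$

Letting $R\to\infty$ proves (3.10) for $r$.

## 3.8 Three technical lemmas

The first lemma is the classical counting argument behind the Besicovitch covering theorem (see Füredi and Loeb [11]).

**Lemma 3.1** *Let $\mathcal B(x_i,\varepsilon_i)$ be finitely many balls with positive radii such that $\|x_i-x_j\|\ge\max(\varepsilon_i,\varepsilon_j)$ for $i\ne j$. They can be split into at most $5^d$ families of pairwise disjoint balls.*

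**Proof of Lemma 3.1** Color the balls greedily in order of decreasing radius. It suffices to show that a ball, which we normalize to $\mathcal B(0,1)$, meets at most $5^d-1$ other balls of radius at least 1. Such a ball $\mathcal B(x,\varepsilon)$ has $\|x\|\ge1$ and $\varepsilon\ge\max(1,\|x\|-1)$. Put $\bar x=x\min(1,2/\|x\|)$.

Let $x,y$ be two such centers with $\|x\|\le\|y\|$. Then $\|x-y\|\ge\max(1,\|y\|-1)$, and we claim that $\|\bar x-\bar y\|\ge1$. This is clear if $\|y\|\le2$. If $\|x\|\le2<\|y\|$, then $\|x-\bar y\|\ge\|x-y\|-(\|y\|-2)\ge1$. If $\|x\|>2$, the point $y'=y\|x\|/\|y\|$ satisfies $\|x-y'\|\ge\|x\|-1\ge\|x\|/2$, and we multiply by $2/\|x\|$.

The open balls of radius $1/2$ around the origin and the points $\bar x$ are thus disjoint subsets of $\mathcal B(0,5/2)$. There are at most $5^d$ of them. ■

The second lemma uses Hedberg's method [16] of bounding a potential by maximal functions, with a power $u>1$ on the weight as in the Fefferman–Phong inequality [10]. Here the kernel is truncated by the mass of the sections of a set, instead of by distance.

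**Lemma 3.2** *Under the assumptions of Proposition 2.5, let $t>0$ and let $H\subset\mathbb R^d\times\mathbb R^d$ be a Borel set whose sections $H_z=\{x:(x,z)\in H\}$ all satisfy $\mu(H_z)\le t$. Then, for every Borel function $h\ge0$,*

$$\int\Big(\int\mathbf 1_H(x,z)\,h(z)\,\|x-z\|^{1-d}dz\Big)^2\mu(dx)\le c\,t^{2/d}\int h^2G^{1-2/d}d\lambda.$$

**Proof of Lemma 3.2** Define $b\in(1,2)$ by $\frac1b+\frac25+\frac1{10u}=1$. Let $\psi\ge0$ with $\|\psi\|_2\le1$, and put $\Psi=(M(\psi^b))^{1/b}$. Since $2/b>1$, we have $\|\Psi\|_2\le c$.

The function $G$ is positive everywhere. Fix $z$ with $G(z)<\infty$, and put $\varepsilon_0=(t/G(z))^{1/d}$. By Hölder's inequality, $\mu(\mathcal B(z,\varepsilon))\le c\,\varepsilon^dG(z)$. Hence

$$\mu(H_z\cap\mathcal B(z,\varepsilon))\le c\,\varepsilon^dG(z)\min(1,\varepsilon_0/\varepsilon)^d.$$

Write $\psi\sqrt g=\psi\cdot g^{2/5}\cdot(g^u)^{1/(10u)}$, and apply Hölder's inequality with exponents $b$, $5/2$ and $10u$. We obtain

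$$\int_{H_z\cap\mathcal B(z,\varepsilon)}\psi\sqrt g\,d\lambda\le c\,\varepsilon^d\,\Psi(z)\,G(z)^{1/2}\min(1,\varepsilon_0/\varepsilon)^{2d/5}.$$

Multiply by $(d-1)\varepsilon^{-d}$ and integrate over $\varepsilon>0$. Since $2d/5>1$, this gives

$$\int_{H_z}\psi(x)\sqrt{g(x)}\,\|x-z\|^{1-d}dx\le c\,\varepsilon_0\,\Psi(z)\,G(z)^{1/2}=c\,t^{1/d}\,\Psi(z)\,G(z)^{1/2-1/d}.$$

Now multiply by $h(z)$ and integrate in $z$. By Tonelli's theorem and the Cauchy–Schwarz inequality,

$$\int\psi(x)\sqrt{g(x)}\int\mathbf 1_H(x,z)\,h(z)\,\|x-z\|^{1-d}dz\,dx\le c\,t^{1/d}\Big(\int h^2G^{1-2/d}d\lambda\Big)^{1/2}.$$

The lemma follows on taking the supremum over $\psi$. ■

The last lemma is a standard form of Assouad's argument.

**Lemma 3.3** *Let $U_1,\dots,U_m$ be disjoint sets with $\mu(U_j)=1/m$. For $\theta\in\{-1,1\}^m$, let $r_\theta=t\theta_j$ on $U_j$, and let the noise be independent of $X$ and Gaussian with variance $\sigma^2$. If $nt^2\le m\sigma^2$, every estimate has risk at least $t^2/15$ for some $\theta$.*

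**Proof of Lemma 3.3** Let $\theta$ and $\theta'$ differ only in coordinate $j$. The Kullback–Leibler divergence between the two laws of the sample is $2nt^2/(m\sigma^2)\le2$. The overlap $\int\min(dP_\theta,dP_{\theta'})$ is therefore at least $e^{-2}/2$ (Tsybakov [27], Lemma 2.6).

For any estimate $r_n$,

$$\int_{U_j}\big[(r_n-t)^2+(r_n+t)^2\big]\,d\mu\ge\frac{2t^2}{m}.$$

So the expected losses on $U_j$ under $\theta$ and $\theta'$ add up to at least $e^{-2}t^2/m$. Averaging over $\theta$ and summing over $j$ gives a mean risk of at least $e^{-2}t^2/2\ge t^2/15$. ■

# References

[1] Biau, G., Cérou, F. and Guyader, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate, *Journal of Machine Learning Research*, **11**, 687-712.

[2] Biau, G. and Devroye, L. (2010). On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification, *Journal of Multivariate Analysis*, **101**, 2499-2518.

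[3] Biau, G. and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method*, Springer, Cham.

[4] Birman, M.S. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mathematics of the USSR-Sbornik*, **2**, 295-317.

[5] Breiman, L. (1996). Bagging predictors, *Machine Learning*, **24**, 123-140.

[6] Brown, L.D., Low, M.G. and Zhao, L.H. (1997). Superefficiency in nonparametric function estimation, *The Annals of Statistics*, **25**, 2607-2625.

[7] Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification, in *Advances in Neural Information Processing Systems*, **27**.

[8] Demirkaya, E., Fan, Y., Gao, L., Lv, J., Vossler, P. and Wang, J. (2024). Optimal nonparametric inference with two-scale distributional nearest neighbors, *Journal of the American Statistical Association*, **119**, 297-307.

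[9] Döring, M., Györfi, L. and Walk, H. (2018). Rate of convergence of $k$-nearest-neighbor classification rule, *Journal of Machine Learning Research*, **18**, 1-16.

[10] Fefferman, C. (1983). The uncertainty principle, *Bulletin of the American Mathematical Society*, **9**, 129-206.

[11] Füredi, Z. and Loeb, P.A. (1994). On the best constant for the Besicovitch covering theorem, *Proceedings of the American Mathematical Society*, **121**, 1063-1073.

[12] Gilbarg, D. and Trudinger, N.S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd edition, Springer-Verlag, Berlin.

[13] Green, A., Balakrishnan, S. and Tibshirani, R.J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs, arXiv:2111.07394.

[14] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*, Springer-Verlag, New York.

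[15] Györfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces, arXiv:2610.41896.

[16] Hedberg, L.I. (1972). On certain convolution inequalities, *Proceedings of the American Mathematical Society*, **36**, 505-510.

[17] Kauhanen, J., Koskela, P. and Malý, J. (1999). On functions with derivatives in a Lorentz space, *Manuscripta Mathematica*, **100**, 87-101.

[18] Kohler, M., Krzyżak, A. and Walk, H. (2006). Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data, *Journal of Multivariate Analysis*, **97**, 311-323.

[19] Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension, in *Advances in Neural Information Processing Systems*, **24**.

[20] Liitiäinen, E., Lendasse, A. and Corona, F. (2008). Bounds on the mean power-weighted nearest neighbour distance, *Proceedings of the Royal Society A*, **464**, 2293-2301.

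[21] Malý, J. (1999). Absolutely continuous functions of several variables, *Journal of Mathematical Analysis and Applications*, **231**, 492-508.

[22] Penrose, M.D. and Yukich, J.E. (2009). Laws of large numbers and nearest neighbor distances, arXiv:0911.0331.

[23] Samworth, R.J. (2012). Optimal weighted nearest neighbour classifiers, *The Annals of Statistics*, **40**, 2733-2763.

[24] Steele, B.M. (2009). Exact bootstrap $k$-nearest neighbor learners, *Machine Learning*, **74**, 235-255.

[25] Stein, E.M. (1981). Editor's note: The differentiability of functions in $\mathbb R^n$, *Annals of Mathematics*, **113**, 383-385.

[26] Talwai, P. and Simchi-Levi, D. (2024). Nonparametric regression in Dirichlet spaces: A random obstacle approach, arXiv:2412.14357.

[27] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

[28] Zhao, P. and Lai, L. (2019). Minimax rate optimal adaptive nearest neighbor classification and regression, arXiv:1910.10513.
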